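# A short convergence proof for Sun's alternating direction method for co-coercive variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** M. Sun proposed a two-stage alternating direction method for co-coercive variational inequalities with linear equality and inequality constraints. His theorem states that the iterates converge to a solution of the multiplier form of the problem, provided that such a solution exists and the parameters $\beta_k$ stay in a compact subinterval of $(0,4\mu)$, where $\mu$ is the co-coercivity modulus. We give a short, self-contained proof under the same hypotheses. The descent inequality for the second stage is obtained from that of the first by a shift of the multiplier. The first stage then only has to be shown not to increase the distance to any solution.

**Keywords.** Co-coercive variational inequality; Alternating direction method; Fejér monotonicity; Global convergence.

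**AMS Subject Classification:** 90C33, 90C25, 65K15

## 1 Introduction

Given a closed convex set $S\subset R^n$ and a mapping $f$ into $R^n$, the variational inequality VI$(f,S)$ asks for a point $x^*\in S$ with

$$(x-x^*)^\top f(x^*)\ge 0,\quad \forall x\in S.$$

Complementarity problems and many traffic and market equilibrium models take this form; see [1] for the theory and the main algorithms. We consider

$$S=\{x\in\mathcal X \mid Ax=b,\ Cx\le d\},$$

where $A\in R^{m\times n}$, $C\in R^{l\times n}$, $b\in R^m$, $d\in R^l$, and $\mathcal X\subset R^n$ is nonempty, closed and convex. The mapping $f$ is co-coercive on $\mathcal X$ with modulus $\mu>0$:

$$(x-x')^\top(f(x)-f(x'))\ge\mu\|f(x)-f(x')\|^2,\quad\forall x,x'\in\mathcal X. \tag{1}$$

Alternating direction methods for co-coercive problems were developed by Han and Lo [2] and by Zhang and Han [3]. Zhou, Chen and Han [4] treated inequality constraints without slack variables, using a line search. Sun [5] extended the method of [3] to inequality constraints with no line search, and established its global convergence [5, Theorem 3.1].

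Each iteration of Sun's method has two stages, $w^k\mapsto\tilde w^k\mapsto w^{k+1}$. The proof in [5], which is the only one we know, rests on five lemmas, parts of which Sun credits to [3]. Each stage has its own descent inequality, and the proof of the second is omitted as being similar to that of the first. The main argument then bounds the first step size from below, shows that two blocks of the first residual tend to zero, and proves $w^k-\tilde w^k\to0$ block by block.

Two observations shorten this proof.

- The second residual is the first residual evaluated at a point with a shifted multiplier. The second descent inequality therefore follows from the first by a one-line identity.
- The distance to any solution is nonincreasing along the interlaced sequence $w^0,\tilde w^0,w^1,\tilde w^1,\dots$, so it suffices to find one cluster point of $\{\tilde w^k\}$ that is a solution. The second stage supplies it. The step size bound and all the limit estimates for the first stage become unnecessary.

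The underlying tools are known. Directions of this type and the contraction estimate in Lemma 2.1 come from the projection methods of He [6] and of Solodov and Tseng [7]. Inequality (11) below is [5, Lemma 3.1]. We prove it by the skew-symmetric computation found in Latafat and Patrinos [8, proof of Theorem 3.1]; see also Giselsson [9, Theorem 1]. The closing Fejér argument is standard [10, Chapter 5] and is also used in [5]. Letting one stage force convergence while the other merely does no harm is the idea of the spacer step theorem [11]. Our contribution is the reduction of Sun's theorem to these tools. No result of these works is assumed in the proof.

Section 2 fixes the notation and records a projection estimate. Section 3 states the algorithm and proves the theorem. Section 4 gives two small examples, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean, and matrix norms are the induced ones. A vector $v\in R^n\times R^m\times R^l$ has blocks $v_1,v_2,v_3$. Introducing multipliers $y$ and $z$ for the linear constraints, put

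$$w=\begin{pmatrix}x\\y\\z\end{pmatrix},\qquad Q(w)=\begin{pmatrix}f(x)-A^\top y+C^\top z\\ Ax-b\\ d-Cx\end{pmatrix},\qquad \mathcal W=\mathcal X\times R^m\times R^l_+ .$$

As in [5], the problem to be solved is the multiplier form VI$(Q,\mathcal W)$: find $w^*\in\mathcal W$ with

$$(u-w^*)^\top Q(w^*)\ge0,\quad\forall u\in\mathcal W. \tag{2}$$

Its solution set is denoted by $\mathcal W^*$. Since $y$ is unconstrained, every solution satisfies $Ax^*=b$.

**Assumptions.**

- $f$ satisfies (1). In particular, $f$ is Lipschitz continuous on $\mathcal X$.
- $\mathcal W^*$ is nonempty.

Let $P$ be the projection onto $\mathcal W$. We use its two elementary properties: for every $v$ and every $u\in\mathcal W$,

$$(u-P[v])^\top(P[v]-v)\ge0,\qquad \|P[v]-u\|\le\|v-u\|. \tag{3}$$

For $w\in\mathcal W$ and $\beta>0$, the two residuals of [5, (7), (8)] can be written as

$$e(w,\beta)=w-P[w-\beta Q(w)],\qquad r(w,\beta)=e(\hat w,\beta), \tag{4}$$

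where $\hat w=(x,\ y-\beta(Ax-b),\ z)\in\mathcal W$. Both have second block $\beta(Ax-b)$, so $\hat w=w-(0,r_2,0)$. With $e=e(w,\beta)$, the first inequality in (3) gives

$$(u-w+e)^\top(\beta Q(w)-e)\ge0,\quad\forall u\in\mathcal W. \tag{5}$$

The next lemma will be applied to both stages.

**Lemma 2.1.** Let $w,w^*\in\mathcal W$, and suppose that a vector $g$ and numbers $\tau\ge0$, $\phi$, $\delta$ satisfy

$$(w-w^*)^\top g\ge\phi,\qquad \tau\|g\|^2\le\delta\phi .$$

Then

$$\|P[w-\tau g]-w^*\|^2\le\|w-w^*\|^2-(2-\delta)\tau\phi .$$

**Proof.** By (3), the left side is at most $\|w-w^*\|^2-2\tau(w-w^*)^\top g+\tau^2\|g\|^2$. Insert the two hypotheses. Q.E.D.

## 3 Algorithm and global convergence

The search directions are built from the linear maps

$$G_\beta v=\begin{pmatrix}v_1-\beta C^\top v_3\\ v_2-\beta Av_1\\ v_3+\beta Cv_1\end{pmatrix},\qquad D_\beta v=G_\beta v+\begin{pmatrix}\beta^2A^\top Av_1\\0\\0\end{pmatrix}. \tag{6}$$

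**Algorithm 3.1** (Sun [5]).

**Step 0.** Fix $\varepsilon>0$, $w^0\in\mathcal W$, $\delta\in(0,2)$ and $0<\beta_L\le\beta_0\le\beta_U<4\mu$. Let $k=0$.

**Step 1.** Let $e^k=e(w^k,\beta_k)$, $g^k=G_{\beta_k}e^k$, and

$$c_k=1-\frac{\beta_k}{4\mu},\qquad E_k=\|e_1^k\|^2+\|e_3^k\|^2.$$

Compute

$$s_k=\frac{\delta c_kE_k}{(1+\beta_k^2\|C^\top C\|)E_k+\|g_2^k\|^2},\qquad \tilde w^k=P[w^k-s_kg^k]. \tag{7}$$

**Step 2.** Let $r^k=r(\tilde w^k,\beta_k)$, and compute

$$\phi_k=c_k\|r_1^k\|^2+\|r_2^k\|^2+\|r_3^k\|^2,\qquad t_k=\frac{\phi_k}{\|D_{\beta_k}r^k\|^2}. \tag{8}$$

**Step 3.** Update

$$w^{k+1}=P[\tilde w^k-\delta t_kD_{\beta_k}r^k]. \tag{9}$$

**Step 4.** Stop if $\|r^k\|<\varepsilon$. Otherwise pick any $\beta_{k+1}\in[\beta_L,\beta_U]$, increase $k$ by one and return to Step 1.

These are formulas (9)–(16) of [5]. Indeed, $P$ acts blockwise, $s_k$ is the product $\eta_k\alpha_k$ used there, and $D_{\beta_k}r^k$ is the direction $d(\tilde w^k,\beta_k)$. If a denominator vanishes, then so does the corresponding direction, and we take the step size to be zero. All iterates lie in $\mathcal W$.

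**Lemma 3.1.** Let $w\in\mathcal W$, $w^*\in\mathcal W^*$ and $\beta>0$, and write $e=e(w,\beta)$, $r=r(w,\beta)$. Then

$$(w-w^*)^\top D_\beta r\ge\Big(1-\frac{\beta}{4\mu}\Big)\|r_1\|^2+\|r_2\|^2+\|r_3\|^2, \tag{10}$$

$$(w-w^*)^\top G_\beta e\ge\Big(1-\frac{\beta}{4\mu}\Big)\|e_1\|^2+\|e_3\|^2. \tag{11}$$

**Proof.** We prove (11) and deduce (10) from it. Put $h=w-w^*$ and $\Delta=f(x)-f(x^*)$. Then $e_2=r_2=\beta Ah_1$, and

$$Q(w)-Q(w^*)=Kh+(\Delta,0,0),\qquad K=\begin{pmatrix}0&-A^\top&C^\top\\A&0&0\\-C&0&0\end{pmatrix}=-K^\top .$$

Add (5), with $u=w^*$, to $\beta$ times (2), with $u=w-e\in\mathcal W$. Using (1) and completing the square, we get

$$(h-e)^\top(e-\beta Kh)\ \ge\ \beta(h_1-e_1)^\top\Delta\ \ge\ \beta\big(\mu\|\Delta\|^2-e_1^\top\Delta\big)\ \ge\ -\frac{\beta}{4\mu}\|e_1\|^2 .$$

Since $K$ is skew-symmetric, the left side equals $h^\top(e-\beta Ke)-\|e\|^2$. By (6) we have $e-\beta Ke=G_\beta e+(\beta A^\top e_2,0,0)$, so

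$$h^\top(e-\beta Ke)=h^\top G_\beta e+\|e_2\|^2.$$

This proves (11).

Next, $h=(\hat w-w^*)+(0,r_2,0)$ and $\beta Ah_1=r_2$. Hence

$$h^\top D_\beta r=(\hat w-w^*)^\top G_\beta r+r_2^\top(r_2-\beta Ar_1)+\beta r_2^\top Ar_1=(\hat w-w^*)^\top G_\beta r+\|r_2\|^2 .$$

Because $r=e(\hat w,\beta)$, inequality (11) at the point $\hat w$ now gives (10). Q.E.D.

Define the constants

$$c=1-\frac{\beta_U}{4\mu}\in(0,1),\qquad L=\max_{0\le\beta\le\beta_U}\|D_\beta\|\in[1,\infty),\qquad \sigma=\frac{\delta(2-\delta)c^2}{L^2}>0.$$

As in [5], convergence refers to the infinite sequence obtained by disregarding the stopping test.

**Theorem 3.1.** Suppose that $f$ is co-coercive on $\mathcal X$ with modulus $\mu$, that $\mathcal W^*\neq\emptyset$, that $\delta\in(0,2)$, and that $0<\beta_L\le\beta_k\le\beta_U<4\mu$ for all $k$. Then, from any $w^0\in\mathcal W$, the sequences $\{w^k\}$ and $\{\tilde w^k\}$ of Algorithm 3.1 converge to one and the same solution of VI$(Q,\mathcal W)$.

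**Proof.** We first show that, for every $w^*\in\mathcal W^*$ and every $k$,

$$\|w^{k+1}-w^*\|^2+\sigma\|r^k\|^2\ \le\ \|\tilde w^k-w^*\|^2\ \le\ \|w^k-w^*\|^2. \tag{12}$$

For the right inequality, note that the cross terms in $\|g_1^k\|^2+\|g_3^k\|^2$ cancel:

$$\|g_1^k\|^2+\|g_3^k\|^2=E_k+\beta_k^2\big(\|Ce_1^k\|^2+\|C^\top e_3^k\|^2\big)\le(1+\beta_k^2\|C^\top C\|)E_k .$$

Thus $s_k\|g^k\|^2\le\delta c_kE_k$ by (7), while $(w^k-w^*)^\top g^k\ge c_kE_k$ by (11). Lemma 2.1, with $\tau=s_k$ and $\phi=c_kE_k\ge 0$, gives the claim.

The left inequality is trivial if $r^k=0$. Otherwise $\phi_k\ge c\|r^k\|^2>0$, and (10) shows that $D_{\beta_k}r^k\ne0$. By (8) and (10), Lemma 2.1 applies to the step (9) with $\tau=\delta t_k$ and $\phi=\phi_k$. So this step decreases the squared distance to $w^*$ by at least

$$\delta(2-\delta)\frac{\phi_k^2}{\|D_{\beta_k}r^k\|^2}\ge\sigma\|r^k\|^2 .$$

This proves (12).

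By (12), $\sum_k\|r^k\|^2<\infty$, and $\{\tilde w^k\}$ is bounded. Choose a subsequence of $\{\tilde w^k\}$ converging to some $w^\infty\in\mathcal W$. The shifted points $v^k=\tilde w^k-(0,r_2^k,0)\in\mathcal W$ tend to $w^\infty$ along the same subsequence. Since $r^k=e(v^k,\beta_k)$, inequality (5) gives

$$(u-v^k+r^k)^\top\big(Q(v^k)-r^k/\beta_k\big)\ge0,\quad\forall u\in\mathcal W.$$

Here $r^k\to0$, $\beta_k\ge\beta_L$, and $Q$ is continuous on $\mathcal W$. In the limit, $(u-w^\infty)^\top Q(w^\infty)\ge0$ for all $u\in\mathcal W$, that is, $w^\infty\in\mathcal W^*$.

Finally, take $w^*=w^\infty$ in (12). The distances from $w^0,\tilde w^0,w^1,\tilde w^1,\dots$ to $w^\infty$ are nonincreasing, and a subsequence of them tends to zero. Hence they all tend to zero. Q.E.D.

**Remark 3.1.** If the stopping test fails for $k=0,\dots,N-1$, then summing (12) gives $N\sigma\varepsilon^2\le\|w^0-w^*\|^2$. So, with the test in force, the algorithm stops at an index $k\le\|w^0-w^*\|^2/(\sigma\varepsilon^2)$, for any $w^*\in\mathcal W^*$.

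**Remark 3.2.** Step 1 enters the proof only through $\tilde w^k\in\mathcal W$ and the right inequality in (12). The theorem therefore remains true for any first stage with these two properties, including $\tilde w^k=w^k$.

## 4 Illustrative examples

Both examples are computed by hand, with $n=m=l=1$, $\mathcal X=R$ and $\mu=\beta=\delta=1$. Numerical experiments with the method are reported in [5].

**Example 4.1.** The roles of the two stages in the proof cannot be exchanged, because the first stage can stall away from the solution set. Take $f(x)=x$, $A=1$, $b=0$, $C=0$ and $d=1$. The only solution is $w^*=0$. At $w^0=(1,1,0)$ we find $e^0=(0,1,0)$, so $s_0=0$ and $\tilde w^0=w^0$. The second stage does make progress: $r^0=(1,1,0)$, $D_1r^0=(2,0,0)$, $t_0=7/16$ and $w^1=(1/8,1,0)$.

**Example 4.2.** As printed, [5, Lemma 3.2] is inequality (10) without the term $-\beta C^\top r_3$ in the first block of $D_\beta r$. This is evidently a misprint, since the term appears in the algorithm, and it has to be restored. To see this, take $f=0$, $A=0$, $b=0$, $C=1$, $d=0$, $w^*=0$ and $w=(1,0,0)$. Then $r=(0,0,-1)$. The printed inequality reads $0\ge1$, whereas (10) reads $1\ge1$.

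## 5 Conclusions

We have proved Sun's convergence theorem for the unchanged algorithm, under its original hypotheses and for its full range of parameters. The proof needs one descent inequality, used at a point and at its shift, and one projection estimate, used once for each stage. Together they give (12), from which convergence and a bound on the number of iterations follow directly.
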